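# The Minimal Regulator Order for Offset-Free Tracking of Constant References by Stable GRU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offset-free controllers for Gated Recurrent Unit (GRU) models use one integrator per output and assume an equilibrium that produces the reference. We determine how far this assumption can be relaxed, and at what cost, for single-layer GRUs with $p$ inputs and $p$ outputs that satisfy the standard incremental stability condition. Regulators may switch among finitely many locally Lipschitz laws. They must tolerate small weight errors, including weak couplings to unmodelled neurons. If $q$ is the shortest period of an input that holds the output at the reference, every such regulator needs at least $pq$ real states. Under a rank condition, $pq$ states and a clock suffice. We construct a three-neuron network that tracks references above its largest steady-state output, and whose minimal regulator order is $2\pi/\sqrt\mu+O(1)$ for a small normalized excess $\mu$. For an eight-neuron network, every reference in an open set can be tracked exactly by every nearby plant, but none admits a robust regulator of finite order.

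*Keywords:* Recurrent Neural Networks, Offset-free Tracking, Internal Model Principle, Lower Bounds

## 1. Introduction

Recurrent networks with stability certificates are now common as prediction models. Bonassi, Oliveira da Silva and Scattolini (2021), following Magni et al. (2001), obtain offset-free tracking of constant references by combining a stable GRU with integrators, an observer and Nonlinear Model Predictive Control (NMPC). Their design needs an equilibrium with the desired output and no transmission zero at one. Later schemes use integral action (Bonassi et al., 2022), disturbance models (Schimperna and Magni, 2023) or a velocity form (arXiv:2511.15889). They too are built around an equilibrium.

For stable linear plants nothing is lost in this way, and the internal model principle says that one integrator per output is needed (Francis and Wonham, 1976). A nonlinear plant, however, may produce a constant output from a varying input when no constant input does so. Regulation with non-equilibrium steady states was formalized by Byrnes and Isidori (2003). The closest negative result known to us is due to Bin et al. (2023). They give a problem, driven by an oscillating exosystem, in which no smooth finite-dimensional regulator is robust to unstructured perturbations.

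This work asks which constant references of a stable GRU can be tracked robustly, and with how many regulator states. We consider regulators with finitely many locally Lipschitz modes, and a mismatch that includes unmodelled neurons. We prove that the equilibrium can be replaced by a periodic steady state satisfying a rank condition, and that some periodic steady state must exist. Each step of the period costs one state per output. Two exactly solvable networks show that the minimal order can be arbitrarily large or infinite, although all exogenous signals are constant.

The lower bound uses a dimension count of the kind found in embedding theory (Sauer et al., 1991). The matching regulator combines low-gain integral control (Davison, 1976; Desoer and Lin, 1985) with repetitive control (Hara et al., 1988). The square-root law in the first example comes from the intermittency mechanism of Pomeau and Manneville (1980).

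### 1.1 Notation

We write $\|\cdot\|$ for the infinity norm and its induced norm, $v'$ for the transpose, $\circ$ for the Hadamard product, and $x^+$ for $x(k+1)$. The functions $\sigma(t)=1/(1+e^{-t})$ and $\tanh$ act componentwise. On complex numbers, $\tanh$ acts separately on the real and imaginary parts. "Null" and "almost every" refer to Lebesgue measure.

## 2. Model

Consider the single-layer GRU

$$
\Sigma:\ \begin{cases}
x^+=z\circ x+(1-z)\circ\tanh\big(W_ru+U_r(f\circ x)+b_r\big),\\
z=\sigma(W_zu+U_zx+b_z),\qquad f=\sigma(W_fu+U_fx+b_f),\\
y=U_ox+b_o,
\end{cases}\tag{1}
$$

abbreviated as $x^+=\varphi(x,u)$, $y=\eta(x)$. Here $u\in\mathcal U=[-1,1]^p$, $y\in\mathbb R^p$, and $x$ lies in the invariant set $\mathcal X=[-1,1]^n$.

We call $\Sigma$ *certified* if it satisfies the condition for incremental input-to-state stability of Bonassi, Farina and Scattolini (2021):

$$
\nu:=\|U_r\|\Big(\tfrac14\|U_f\|+\bar\sigma_f\Big)+\frac14\,\frac{1+\bar\phi_r}{1-\bar\sigma_z}\|U_z\|-1<0,\tag{2}
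$$

where $\bar\sigma_\star=\sigma(\|[W_\star\ U_\star\ b_\star]\|)$ and $\bar\phi_r=\tanh(\|[W_r\ U_r\ b_r]\|)$. Row $j$ of $\partial\varphi/\partial x$ has absolute sum at most $z_j+(1-z_j)(1+\nu)$. Hence a certified network satisfies

$$
\|\varphi(x_a,u)-\varphi(x_b,u)\|\le\lambda\|x_a-x_b\|,\qquad \lambda=1+(1-\bar\sigma_z)\nu<1.\tag{3}
$$

By (3), the periodic repetition of $\boldsymbol u=(u_0,\dots,u_{\ell-1})\in\mathcal U^\ell$ has a unique periodic response $x_j(\boldsymbol u)$, with indices taken modulo $\ell$. By the implicit function theorem this response is smooth, hence Lipschitz, in $\boldsymbol u$. Let

$$
H_\ell(\boldsymbol u)=\big(\eta(x_0(\boldsymbol u)),\dots,\eta(x_{\ell-1}(\boldsymbol u))\big)\in\mathbb R^{p\ell}.
$$

**Definition 1 (Cycle).** An *$\ell$-cycle* for $y^0$ is a sequence $\boldsymbol u\in\mathcal U^\ell$ with $H_\ell(\boldsymbol u)=(y^0,\dots,y^0)$. It is *regular* if $\boldsymbol u$ is interior to $\mathcal U^\ell$ and the Jacobian $DH_\ell(\boldsymbol u)$ is invertible. The least length of a cycle is denoted by $q(y^0)$, with $q(y^0)=\infty$ if there is none.

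A regular 1-cycle is an equilibrium with unsaturated input and no transmission zero at one.

## 3. Regulator order

This section defines the admissible regulators, bounds their order from below, and gives a design that attains the bound. All proofs are in the Appendix.

### 3.1 Regulators and plant-model mismatch

A *regulator of order $d$* is a system

$$
w^+=g_s(w,y),\qquad u=\kappa_s(w,y)\in\mathcal U,\qquad w\in\mathbb R^d,\tag{4}
$$

where the mode $s$ ranges over a finite set and each $g_s$, $\kappa_s$ is locally Lipschitz. The initial state $w(0)$ is part of the design. The mode $s(k)$ may be chosen from $k$ and the measurements by any rule, and the memory of this rule is not counted in $d$.

An identified model need not contain all the states of the plant. We therefore allow the plant to have more neurons than the model.

**Definition 2 (Robust regulator).** An *extension* of $\Sigma$ is a certified GRU with at least $n$ neurons whose first $n$ states obey $x^+=\varphi(x,u)$ and whose output is $\eta(x)$. A regulator is *robust* for $y^0$ if the weights of every extension have a neighbourhood with the following property. For every GRU with weights in that neighbourhood, started anywhere in its unit cube, the closed loop has $w$ bounded and $y(k)\to y^0$.

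The least order of a robust regulator is denoted by $d^*(y^0)$, with $d^*(y^0)=\infty$ if there is none. The neighbourhood may depend on the extension and may be arbitrarily small, so no robustness margin is prescribed.

### 3.2 Lower bound

**Theorem 1.** *Let $\Sigma$ be certified. If a regulator (4) of order $d$ is robust for $y^0$, then $q(y^*)\le d/p$ for all $y^*$ in a neighbourhood of $y^0$. In particular,*

$$
d^*(y^0)\ \ge\ p\,q(y^0).
$$

Periodicity of the closed loop is not assumed, and the regulator may generate quasi-periodic or chaotic inputs. The proof perturbs only the output weights of one extension, so all the plants it uses are certified GRUs. For each of them it needs only one bounded solution with $y(k)\to y^0$.

*Remark 1.* The integrators and the observer of Bonassi, Oliveira da Silva and Scattolini (2021) have $n+2p$ states in total. As long as the receding horizon law is Lipschitz, no choice of horizon, cost or terminal set makes that architecture robust for a reference with $q(y^0)>2+n/p$.

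### 3.3 A matching design

Let $\bar{\boldsymbol u}$ be a regular $\ell$-cycle. Split $K=DH_\ell(\bar{\boldsymbol u})^{-1}=[K_0\ \cdots\ K_{\ell-1}]$ into blocks of $p$ columns. With $w=(w_0,\dots,w_{\ell-1})\in\mathbb R^{p\ell}$ and $s=k\bmod\ell$, set

$$
u=\operatorname{sat}(w_s),\qquad w^+=w+\varepsilon K_s(y^0-y),\qquad w(0)=\bar{\boldsymbol u},\tag{5}
$$

where $\operatorname{sat}$ is the projection onto $\mathcal U$.

**Theorem 2.** *Let $\Sigma$ be certified and have a regular $\ell$-cycle for $y^0$. For all sufficiently small $\varepsilon>0$, regulator (5) is robust for $y^0$. Consequently, if some shortest cycle is regular,*

$$
d^*(y^0)=p\,q(y^0).
$$

The regularity assumption is generic in the following sense.

**Proposition 1.** *Fix a certified $\Sigma$, a reference $y^0$ and an integer $d\ge1$. There is an extension of $\Sigma$, with added states that include a vector $e$, for which the following holds for almost every matrix $\Theta$. The network with output $\eta(x)+\Theta e$ has a robust regulator of order at most $d$ for $y^0$ if and only if it has a cycle of length at most $d/p$ for $y^0$.*

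## 4. Examples

In both examples $W_z$, $U_z$, $b_z$ and $U_f$ vanish. Thus $z=\frac12$, and (2) holds whenever $\|U_r\|\le1$.

### 4.1 Tracking above the largest steady-state output

Let $p=1$. Choose $\alpha,\beta$ so that $v=\tanh(\alpha u+\beta)$ maps $[-1,1]$ onto $[-\frac1{40},\frac12]$. Take the forget gates $f_1=\sigma(2\alpha u+2\beta)=\frac{1+v}2$ and $f_2=f_3=\frac12$, and let

$$
\begin{aligned}
x_1^+&=\tfrac12(x_1+v),\qquad x_2^+=\tfrac12(x_2+v),\\
x_3^+&=\tfrac12x_3+\tfrac12\tanh\big(\tfrac{21}{80}f_2x_2-\tfrac14f_1x_1\big),\qquad y=x_3.
\end{aligned}\tag{6}
$$

Here $\|U_r\|=41/80$, so the network is certified. Parametrize the references by

$$
r_\mu=\tanh\big((1+\mu)/12800\big).
$$

The largest output at any equilibrium is $r_0$, and the equilibrium that attains it has a transmission zero at one.

**Theorem 3.** *For network (6), with an absolute implied constant,*

$$
d^*(r_\mu)=\begin{cases}
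1, & -1<\mu<0,\\
\infty, & \mu=0,\\
2\pi/\sqrt\mu+O(1), & 0<\mu\le1/20.
\end{cases}
$$

Robust offset-free tracking therefore extends to a whole interval of references that have no equilibrium. The price is an order that cannot be bounded in terms of $n$ and $p$. The case $\mu=0$ shows that the assumption on transmission zeros cannot simply be dropped, even if every other nearby reference can be tracked robustly.

*Remark 2.* For fixed $\mu\in(0,1/20]$, the same estimate holds for all weights close enough to those of (6). Indeed, limits of $\ell$-cycles are $\ell$-cycles, so no shorter cycle appears, and the regular cycle built in the proof persists. Hence, for every $d$, an open set of certified three-neuron networks has a reference with $d<d^*<\infty$.

### 4.2 An open set of references with no finite-order regulator

Let $p=2$, identify $\mathbb R^2$ with $\mathbb C$, and put $v=\tanh u_1+i\tanh u_2$. Consider

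$$
\chi^+=\tfrac12(\chi+v),\qquad o^+=\tfrac12o+\tfrac12\tanh(v\bar\chi/10),\qquad y=o.\tag{7}
$$

This system resembles a two-phase machine, which needs a rotating current to produce a constant torque.

To realize (7) as a GRU, use two neurons for $o$ and three copies of each real component of $\chi$. The copies have forget gates $\frac12$, $\sigma(2u_1)$ and $\sigma(2u_2)$. Since $\tanh u_j=2(\sigma(2u_j)-\frac12)$, each real product in $v\bar\chi$ is twice the difference of two gated copies. The resulting network has eight neurons and $\|U_r\|=4/5$. Differences between copies halve at each step, and (7) holds exactly when the copies agree.

Let $\mathcal Y$ be the set of references $y^0=\tanh(Y/10)$ with

$$
Y=R\,(2e^{i\vartheta}-1),\qquad 0<R<\tfrac16,\quad|\vartheta|<\tfrac\pi3 .
$$

**Theorem 4.** *The set $\mathcal Y$ is open. For the network above and every $y^0\in\mathcal Y$:*

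1. *for every extension, each GRU with sufficiently close weights has an input with values in $\mathcal U$ that gives $y(k)\to y^0$ from every state in its unit cube;*
2. *$d^*(y^0)=\infty$.*

## 5. Conclusions

For certified GRUs and regulators of the form (4), robust tracking of a constant reference requires a periodic steady state. If a shortest one is regular and has period $q$, the minimal order is exactly $pq$. The usual setting of an equilibrium and $p$ integrators is the case $q=1$. The results concern exact asymptotic tracking, and they do not quantify the offset left by a smaller regulator. Non-Lipschitz regulators, and mismatch confined to the weights of the model itself, are not covered by the lower bound.

## Appendix A. Proofs

We begin with two lemmas. The first builds the unmodelled neurons, and the second is the dimension count.

**Lemma 1.** *For every certified $\Sigma$ and every $N\ge1$ there are $\gamma>0$, a smooth map $\Phi:\mathcal X\to\mathbb R^J$, and an extension with state $(x,c,e)\in\mathbb R^{n+n+J}$ such that:*

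1. *$c_i^+=\frac12(c_i+\tanh\gamma)$, and $e^+=\frac12(e+\Phi(x))$ whenever all $c_i=\tanh\gamma$;*
2. *the values of $\Phi$ at any $\ell\le N$ distinct points are linearly independent.*

*Proof.* Give all new neurons the update gate $\frac12$. Neuron $c_i$ has candidate value $\tanh\gamma$ and forget gate $\sigma(\gamma x_i)$. For $t=1,\dots,nN^2$ and $j=0,\dots,N$, let $v_t=(1,t,\dots,t^{n-1})'$ and

$$
e_{t,j}^+=\tfrac12e_{t,j}+\tfrac12\tanh\big(\gamma v_t'(\sigma(\gamma x)\circ c)+\gamma j\big).
$$

All other new weights are zero. The old rows of the weight matrices are padded with zeros and the new rows are $O(\gamma)$. So (2) still holds for small $\gamma$. Property 1 holds with $\Phi_{t,j}(x)=\tanh(\gamma v_t'\zeta(x)+\gamma j)$, where $\zeta(x)=\tanh(\gamma)\sigma(\gamma x)$ is injective.

Take distinct points $x^1,\dots,x^\ell$. For each pair, $v_t'(\zeta(x^i)-\zeta(x^k))$ is a nonzero polynomial in $t$ of degree less than $n$. Hence some $t\le nN^2$ makes the numbers $a_i=\exp(2\gamma v_t'\zeta(x^i))$ distinct.

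Suppose $\sum_i\omega_i\Phi(x^i)=0$. Then the rational function

$$
b\mapsto\sum_i\omega_i\frac{a_i-b}{a_i+b}
$$

vanishes at the $N+1$ points $b=e^{-2\gamma j}$. Its numerator has degree at most $N$, so it vanishes identically. Its residue at $-a_i$ is $2a_i\omega_i$, so every $\omega_i$ is zero. ∎

**Lemma 2.** *Let $S\subset\mathbb R^D$. Let $A:S\to\mathbb R^{J\times\ell}$ and $B:S\to\mathbb R^{p\times\ell}$ be locally Lipschitz, with $A$ of rank $\ell$ everywhere. If $D<p\ell$, then the set of $\Theta\in\mathbb R^{p\times J}$ such that $\Theta A(a)=B(a)$ for some $a\in S$ is null.*

*Proof.* Cover $S$ by finitely many sets, on each of which a fixed choice of $\ell$ rows of $A$ is invertible. On such a set, the equation gives the corresponding $p\ell$ entries of $\Theta$ as locally Lipschitz functions of $a$ and of the other entries. The solutions thus lie in a locally Lipschitz image of a subset of $\mathbb R^{D+pJ-p\ell}$. This image is null, because $D+pJ-p\ell<pJ$. ∎

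**Proof of Theorem 1**

We first derive an equation that every steady state must satisfy. We then show that, for almost every mismatch, it forces a short loop of states. Finally we let the mismatch vanish.

Take the extension of Lemma 1 with $N=n+d+1$, and change its output to

$$
y=\eta(x)+\Theta e+y^0-y^*.
$$

For all $y^*$ near $y^0$ and all $\Theta$ in a ball around zero, the closed loop has a bounded solution with $y(k)\to y^0$. Fix such a $y^*$.

*The steady-state equation.* Shift this solution by times tending to infinity and extract a diagonal subsequence. There are finitely many modes and all maps are continuous. The limit is therefore a bounded solution defined for all $k\in\mathbb Z$, for some mode sequence, with $y\equiv y^0$.

Boundedness in the past forces $c_i\equiv\tanh\gamma$. Therefore $\Phi(x(k))=2e(k+1)-e(k)$. Since $\Theta e(k)=y^*-\eta(x(k))$, we obtain

$$
\Theta\,\Phi(x(k))=y^*-2\eta(x(k+1))+\eta(x(k)).\tag{8}
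$$

Along this solution,

$$
w^+=g_s(w,y^0),\qquad u=\kappa_s(w,y^0),\qquad x^+=\varphi(x,u).\tag{9}
$$

The matrix $\Theta$ does not appear in (9).

*A state must repeat.* Suppose $x(0),\dots,x(N-1)$ are distinct. For each of the finitely many words $s(0),\dots,s(N-1)$, equations (9) give $x(0),\dots,x(N)$ as locally Lipschitz functions of $(x(0),w(0))\in\mathbb R^{n+d}$. Apply Lemma 2 to (8) for $0\le k<N$. The rank hypothesis holds by Lemma 1, and $n+d<pN$. So this case occurs only for a null set of $\Theta$.

*The loop is short.* In the remaining case there are $k$ and $\ell<N$ such that $x(k+\ell)=x(k)$ and $x(k),\dots,x(k+\ell-1)$ are distinct. By uniqueness, these states are the periodic response $x_j(\boldsymbol u)$ to $\boldsymbol u=(u(k),\dots,u(k+\ell-1))$.

For each mode word, (9) gives $\boldsymbol u$ as a locally Lipschitz function of $w(k)\in\mathbb R^d$ alone. The same is then true of the states $x_j(\boldsymbol u)$. By Lemma 2 with $D=d$, the case $p\ell>d$ occurs only for a null set of $\Theta$.

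*Passing to the limit.* For almost every small $\Theta$ we have thus found $\ell\le d/p$ and $\boldsymbol u\in\mathcal U^\ell$ whose periodic response satisfies (8) at every step. Let $\Theta\to0$ along a sequence on which $\ell$ is constant and $\boldsymbol u$ converges. In the limit,

$$
2\big(\eta(x_{j+1})-y^*\big)=\eta(x_j)-y^*\qquad\text{for all } j \text{ modulo }\ell.
$$

Going once around the loop gives $\eta(x_j)=y^*$ for all $j$. Hence $q(y^*)\le d/p$. ∎

**Proof of Theorem 2**

Write $H=H_\ell$. Choose $\rho>0$ such that the ball of radius $2\rho$ around $\bar{\boldsymbol u}$ lies in $\mathcal U^\ell$ and, on that ball,

$$
\big\|w-\bar{\boldsymbol u}-K\big(H(w)-H(\bar{\boldsymbol u})\big)\big\|\le\tfrac12\|w-\bar{\boldsymbol u}\|.\tag{10}
$$

*The nominal loop.* Let $(x,w)$ be the state at the start of a period. Put $a=\|w-\bar{\boldsymbol u}\|$ and $b=\|x-x_0(w)\|$, and suppose $a\le\rho$. Below, $C$ denotes constants independent of $\varepsilon\le1$, and $j\le\ell$ counts steps within the period.

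The closed loop is Lipschitz, and its solution from $(x_0(\bar{\boldsymbol u}),\bar{\boldsymbol u})$ has $y\equiv y^0$. Hence $\|y(j)-y^0\|\le C(a+b)$, and so $\|w(j)-w\|\le C\varepsilon(a+b)$. By (3),

$$
\|x(j)-x_j(w)\|\le\lambda^jb+C\varepsilon(a+b).
$$

Summing the updates in (5) gives

$$
w(\ell)=w-\varepsilon K\big(H(w)-H(\bar{\boldsymbol u})\big)+O(\varepsilon b+\varepsilon^2a).
$$

For small $\varepsilon$ we have $w(\ell)\in\mathcal U^\ell$. By (10), the values of $a$ and $b$ one period later satisfy

$$
a_{\rm next}\le(1-\tfrac\varepsilon2+C\varepsilon^2)a+C\varepsilon b,\qquad b_{\rm next}\le\lambda b+C\varepsilon(a+b).
$$

For $V=a+\sqrt\varepsilon\,b$ and small $\varepsilon$, it follows that

$$
V_{\rm next}\le(1-\tfrac\varepsilon2+C\varepsilon^{3/2})a+(\lambda+C\sqrt\varepsilon)\sqrt\varepsilon\,b\le(1-\tfrac\varepsilon4)V.
$$

Initially $V\le2\sqrt\varepsilon\le\rho$, so $a\le\rho$ holds at the start of every period. Thus the period map has an exponentially stable fixed point that attracts $\mathcal X\times\{\bar{\boldsymbol u}\}$. Periodic responses are interior to $\mathcal X$ and the saturation is inactive near this point, so the Jacobian there is Schur stable. Fix such an $\varepsilon$.

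*Extensions.* In any extension, the added states are driven by the nominal loop and do not act on it. They are contracting, by (3) applied to the extension. The extended period map therefore has a fixed point with a block triangular, Schur stable Jacobian. This point attracts the whole compact set of initial conditions.

*Perturbations.* In a suitable norm, the period map is a contraction of a small closed ball around the fixed point into its interior. By compactness, all initial conditions reach that interior after a common number of periods. Both facts persist under small changes of the weights.

All solutions of the perturbed loop therefore converge to an $\ell$-periodic solution. On it $w(\ell)=w(0)$, that is, $\sum_jK_j(y^0-y(j))=0$. Since $K$ is invertible, $y(j)=y^0$ for every $j$. This proves robustness, and the equality follows from Theorem 1. ∎

**Proof of Proposition 1**

Use Lemma 1 with $N=d$. Condition (2) does not involve the output weights, so the network is certified for every $\Theta$. Necessity is then Theorem 1.

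For sufficiency, note that the periodic outputs $y_j$ satisfy

$$
2y_{j+1}-y_j=2\eta(x_{j+1})-\eta(x_j)+\Theta\Phi(x_j).\tag{11}
$$

The left side is an invertible linear function of $(y_0,\dots,y_{\ell-1})$. So $\boldsymbol u$ is a cycle exactly when the right side equals $y^0$ for every $j$. The states $x_j$ of a shortest cycle are distinct, since the segment between two equal states would be a shorter cycle.

Fix $\ell\le d/p$ and consider the sequences $\boldsymbol u$ with distinct $x_j(\boldsymbol u)$. The faces of $\mathcal U^\ell$ have dimension $p\ell-1$. By Lemma 2, for almost every $\Theta$ none of these sequences is a cycle lying on a face.

In the interior, (11) and Lemma 1 show that $(\boldsymbol u,\Theta)\mapsto(y_0,\dots,y_{\ell-1})$ has a surjective derivative with respect to $\Theta$. By the parametric form of Sard's theorem, $(y^0,\dots,y^0)$ is a regular value with respect to $\boldsymbol u$ for almost every $\Theta$.

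Thus, for almost every $\Theta$, a shortest cycle of length at most $d/p$ is regular, and Theorem 2 applies. ∎

**Proof of Theorem 3**

On periodic responses of (6) we have $x_1=x_2$. Put $M=40x_1$ and $T=40v$. The argument of $\tanh$ in the third equation is then $M(2-T)/12800$. Cycles for $r_\mu$ correspond to periodic solutions of

$$
M^+=\tfrac12(M+T),\qquad M(2-T)=1+\mu,\qquad T\in[-1,20].\tag{12}
$$

Equilibria satisfy $M=T$ and $(T-1)^2=-\mu$. For $-1<\mu<0$ they exist and are regular, so $d^*(r_\mu)=1$.

Now let $0<\mu\le1/20$ and $P(M)=(M-1)^2+\mu$. Eliminating $T=2-(1+\mu)/M$ gives

$$
M^+=F(M):=\frac M2+1-\frac{1+\mu}{2M}=M-\frac{P(M)}{2M}.
$$

The map $F$ has no real fixed point, and it is an increasing bijection from each open half-line onto $\mathbb R$. With $\zeta=1-i\sqrt\mu$, expansion shows that

$$
2M\,(F(M)-\zeta)=(M-\zeta)(M+\bar\zeta).\tag{13}
$$

Taking squared moduli,

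$$
P(F(M))=\frac{P(M)P(-M)}{4M^2}.\tag{14}
$$

*Step 1: cycles consist of descending runs.* On a cycle, $M$ is a weighted average of values of $T$, so $M\in[-1,20]\setminus\{0\}$. If $M>0$, then $T\ge-1$ gives $M\ge\frac13$ and $M^+\ge-\frac13$. If $M<0$, then $M^+\ge F(-1)\ge1$. Hence every negative value follows a positive one, lies in $[-\frac13,0)$, and is followed by a value of at least $F(-\frac13)\ge\frac73$.

Since $F(M)<M$ for $M>0$, every cycle contains a negative value. A cycle is therefore a concatenation of *runs*. Each run starts in $[\frac73,20]$, decreases through positive values, and ends with one value in $[-\frac13,0)$.

*Step 2: the length of a run.* Let $\theta(M)=\arg(M-\zeta)\in(0,\pi)$. For $M>0$, taking arguments in (13) gives

$$
\theta(F(M))=\theta(M)+\arctan\frac{\sqrt\mu}{M+1}.
$$

Define $\Psi(M)=2\theta(M)/\sqrt\mu-\frac12\ln P(M)$. By (14), uniformly for $M\in[\frac13,20]$,

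$$
\Psi(F(M))-\Psi(M)=\frac2{M+1}-\ln\frac{M+1}{2M}+O(\mu)=1+O(P(M)).
$$

The last equality holds because the terms linear in $M-1$ cancel. Moreover $P(M)\le40\,(M-F(M))$, so the errors sum to $O(1)$ along a run.

At the start of a run, $\theta=O(\sqrt\mu)$ and $\Psi=O(1)$. At its end, $\theta=\pi-O(\sqrt\mu)$ and $\Psi=2\pi/\sqrt\mu+O(1)$. Every run thus has length $2\pi/\sqrt\mu+O(1)$. Theorem 1 gives the lower bound on $d^*(r_\mu)$.

*Step 3: a cycle with one run.* Let $I=[-\frac14,-\frac1{16}]$. Then $F(-\frac14)=\frac{23}8+2\mu<3$ and $F(-\frac1{16})>8$.

Let $G:\mathbb R\to(0,\infty)$ be the inverse of $F$ on the positive half-line, and put $a_k=G^k(-\frac14)$. Since $G$ is continuous and $G(M)>M$ everywhere, $a_k$ increases to infinity. From $I\subset[a_0,a_1]$ we get $G^k(I)\subset[a_k,a_{k+1}]$.

Let $k$ be the first index with $a_k\ge3$. For $M\ge3$ we have $F(M)\ge\frac M2+\frac34$, which gives $a_k<\frac92$ and $a_{k+1}<\frac{15}2$. Hence $G^k(I)\subset[3,8]$, and $F-G^k$ has a zero $M_0\in I$. The orbit

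$$
M_0\mapsto G^k(M_0)\mapsto\dots\mapsto G(M_0)\mapsto M_0
$$

has exactly one negative point.

At $M_0$ we have $2<T\le2+16(1+\mu)<20$. The positive points are at least $G(-\frac14)$. This exceeds $(1+\mu)/3$, because $F(\frac{1+\mu}3)=\frac{1+\mu}6-\frac12<-\frac14$. So $-1<T<2$ at the positive points. We have obtained a cycle with interior inputs and a single run.

*Step 4: this cycle is regular.* A vector in the kernel of $DH_\ell$ gives a periodic variation $(\delta M,\delta T)$ that preserves both equations in (12) to first order. It therefore satisfies $\delta M^+=F'(M)\,\delta M$, where $F'$ is the derivative. By (14),

$$
F'(M)=\frac{P(M)+P(-M)}{4M^2}>\frac{P(F(M))}{P(M)}>0.
$$

The product of $F'$ around the cycle thus exceeds one. It follows that $\delta M=0$ and $\delta T=0$, so the kernel is trivial. Theorem 2 gives the upper bound on $d^*(r_\mu)$.

Finally, $q(r_\mu)\to\infty$ as $\mu\downarrow0$. The function $q$ is unbounded on every neighbourhood of $r_0$, so Theorem 1 gives $d^*(r_0)=\infty$. ∎

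**Proof of Theorem 4**

The map $(R,\vartheta)\mapsto Y$ has Jacobian determinant $2R(2-\cos\vartheta)>0$, so $\mathcal Y$ is open. Also $\operatorname{Re}Y>0$.

When the copies agree and $o\equiv y^0$, we have $v\bar\chi=Y$. With $S=|\chi|^2$, this gives

$$
\chi^+=\tfrac12(1+Y/S)\,\chi,\qquad S^+=h(S):=\tfrac14\big(S+2\operatorname{Re}Y+|Y|^2/S\big).
$$

One checks that $h(R)=R$ and

$$
\left|\frac{d\ln h}{d\ln S}\right|=\frac{\big|S-|Y|^2/S\big|}{S+2\operatorname{Re}Y+|Y|^2/S}<1.\tag{15}
$$

*Part 2.* On a cycle the copies agree, and (15) forces $S\equiv R$. Then $\chi^+=e^{i\vartheta}\chi$. So $q(y^0)=\infty$ whenever $\vartheta/2\pi$ is irrational. These references are dense in $\mathcal Y$, and Theorem 1 gives $d^*=\infty$ on all of $\mathcal Y$.

*Part 1.* Fix an extension, and let $\chi$ denote the copy with constant gate. Let $\mathcal K_\delta$ be the compact set of states such that

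- $\big|\ln(|\chi|^2/R)\big|\le\delta$;
- $|o-y^0|\le\delta^2$;
- the copies differ by at most $\delta^2$;
- the added states lie in their unit cube.

On $\mathcal K_0$, the equation $y^+=y^0$ is solved by $v=Y/\bar\chi$. The corresponding input is interior to $\mathcal U$, since

$$
|v|^2=R\,(5-4\cos\vartheta)<\tfrac12<\tanh^2(1).
$$

The derivative $\partial y^+/\partial u$ is invertible there, since $\chi\ne0$. By the implicit function theorem, for small $\delta$ the equation has an interior, nondegenerate solution $v=Y/\bar\chi+O(\delta^2)$ throughout $\mathcal K_\delta$.

Under this input $o^+=y^0$, and the differences between copies halve. By (15), $\big|\ln(|\chi^+|^2/R)\big|\le\tau\delta+O(\delta^2)$ for some $\tau<1$ independent of small $\delta$. Fix $\delta$ so small that the next state satisfies the first three conditions strictly.

By compactness and the implicit function theorem, every GRU with sufficiently close weights also has, at each state of $\mathcal K_\delta$, an admissible input that gives $y^+=y^0$ and keeps the state in $\mathcal K_\delta$. Iterating yields a solution with $y(k)=y^0$ for all $k\ge1$. The perturbed network is still certified, so by (3) the same input gives $y(k)\to y^0$ from every initial state in the unit cube. ∎
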